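# The projected q-condition alone does not ensure regularization: lower bounds for an inexact Lanczos–Tikhonov procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact non-stationary Tikhonov method of Bellavia, Donatelli and Riccietti for ill-posed nonlinear least squares problems with nonzero residual. Its step lies in a Krylov subspace of dimension $\ell$ and satisfies a projected $q$-condition. If the gradient satisfies a cone condition with constant $\sigma<q$, the error is known to decrease when $\ell$ equals the number $n$ of unknowns. We show that these hypotheses do not suffice for any $3\le\ell<n$. For an absolute constant $\sigma=\sigma_0<1$, very close to one, and for every $q<1$, we construct smooth problems on which the error grows by the factor $e^{(n-\ell)/110}$. In Hilbert space it tends to infinity from starting points arbitrarily close to the solution. We then impose the radius bound of the theoretical version of the method, with $q=0.8$, exact data and constant $\ell$. In this setting the amplification of the error is bounded uniformly in $n$, for every $\sigma<1$, if and only if $\ell\in\{1,2,6\}$.

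## 1 Introduction

Let $F$ be a continuously differentiable map from $X=\mathbb R^n$, or from a real Hilbert space $X$, into a Hilbert space. We are concerned with ill-posed problems

$$\min_x f(x)=\tfrac12\|F(x)-y\|^2 \tag{1}$$

that have a solution $x^\dagger$, possibly with $F(x^\dagger)\ne y$.

For zero residual, Levenberg–Marquardt and trust-region methods can be made regularizing through a $q$-condition, which prevents the step from fitting the linearized problem too well [3, 9]. Bellavia and Riccietti [2] carried this idea over to nonzero residuals by means of an elliptical trust region. Bellavia, Donatelli and Riccietti [1] adapted their method to large $n$ by computing the step with $\ell$ Lanczos iterations, under a *projected $q$-condition*.

The error analysis in [1, §6] rests on this condition and on a cone condition for $\nabla f$ with constant $\sigma<q$. It gives a decreasing error up to a remainder, which vanishes for $\ell=n$. The experiments in [1] behave well also for very small $\ell$. It is therefore natural to ask how far $\ell$ can be lowered under the same hypotheses.

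Related results are encouraging. The error of conjugate gradients is monotone [11], and truncated Newton–CG is regularizing under a tangential cone condition [10]. For Stieltjes functions of positive definite matrices, Lanczos approximations converge monotonically [7] and can be restarted with any length [8]. Recent work on projected iterated Tikhonov methods [5, 14] deals with linear problems. None of these results covers the step of [1], whose filter $\theta/(\theta^2+\lambda)$ has imaginary poles, and we know of no earlier divergent example for it.

In this paper we prove the following results.

- There is an absolute constant $\sigma_0<1$ such that, with cone constant $\sigma_0$, the projected $q$-condition allows the error to grow by $e^{(n-\ell)/110}$, for all $3\le\ell<n$ and all $q<1$ (Theorem 5.1). Hence, for $\sigma_0\le\sigma<q$, the hypotheses of [1, §6] can bound the amplification by $C$ only if $\ell\le2$ or $\ell\ge n-110\log C$.
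- In Hilbert space, with the same cone constant and any fixed $\ell\ge3$, the iterates can be unbounded. The error at the discrepancy stop then grows at least like a negative power of the noise level (Theorem 5.2).
- Algorithm 3 of [1] enforces the projected $q$-condition through a stronger bound on the radius. Take exact data, constant $\ell$ and the value $q=0.8$ used in [1]. This algorithm is stable uniformly in $n$, for all $\sigma<1$, exactly when $\ell\in\{1,2,6\}$. The same three dimensions are the only ones for which its error is monotone on all linear problems (Theorem 6.1).

The cone constants of our nonlinear examples are very close to one, so the examples do not conflict with the experiments in [1]. Section 5 keeps the hypothesis $\sigma<q$ and drops the radius bound, whereas the nonlinear example of Section 6 keeps the radius bound and has $\sigma>q$. We do not claim divergence when both are imposed.

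Section 2 recalls the method and gives a polynomial form of its step. In Section 3 we select the Ritz values, and in Section 4 we build the iterates and the function $F$. Section 5 contains the lower bounds, and Section 6 classifies the stable dimensions.

**Notations.** We write $J$ for the Jacobian of $F$, $B(x)=J(x)^TJ(x)$, and

$$B_k=B(x_k),\qquad g_k=\nabla f(x_k),\qquad d_k=x_k-x^\dagger .$$

The vectors $e_j$ form the canonical basis, and $\mathcal K_\ell(B,g)=\mathrm{span}\{g,\dots,B^{\ell-1}g\}$. For $v\in\mathbb R^2$, $v^\perp$ is $v$ rotated counterclockwise by $\pi/2$. Data are exact unless otherwise stated. Results of [1] are numbered as in the arXiv version.

## 2 Preliminaries

### 2.1 The method in [1]

Let the columns of $Q_k$ be an orthonormal basis of $\mathcal K_{\ell_k}(B_k,g_k)$, the first being $g_k/\|g_k\|$. If this space has dimension less than $\ell_k$, it is invariant under $B_k$ and we speak of a breakdown. The matrix $M_k=Q_k^TB_kQ_k$, denoted by $T_{\ell_k}^TT_{\ell_k}$ in [1], is positive definite. Put

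$$\tilde s_k=Q_kM_k^{1/2}Q_k^Tg_k,\qquad w_k(\lambda)=-(M_k^2+\lambda I)^{-1}M_k^{1/2}Q_k^Tg_k .$$

Given a radius $\Delta_k$, let $\lambda_k$ be the least $\lambda\ge0$ with $\|w_k(\lambda)\|\le\Delta_k$. The step is

$$p_k=Q_kM_k^{1/2}w_k(\lambda_k)=-Q_k\,h_{\lambda_k}(M_k)\,Q_k^Tg_k,\qquad h_\lambda(\theta)=\frac{\theta}{\theta^2+\lambda}. \tag{2}$$

It does not depend on the basis chosen. Given $\eta\in(0,1)$, the step is accepted, and $x_{k+1}=x_k+p_k$, if

$$\rho_k:=\frac{f(x_k)-f(x_k+p_k)}{-\langle g_k,p_k\rangle-\frac12\langle p_k,B_kp_k\rangle}\ge\eta. \tag{3}$$

The denominator equals the predicted reduction in [1]. Given $q\in(0,1)$, the projected $q$-condition is

$$q_k:=\frac{\|Q_k^T(B_kp_k+g_k)\|}{\|g_k\|}\ge q. \tag{4}$$

Note that $q_k\le1$ always holds.

Two rules for the radius appear in [1]. The *safeguarded rule* [1, Algorithm 3] starts from any radius with

$$C_{\min}\|\tilde s_k\|\le\Delta_k\le\min\Big\{C_{\max},\frac{1-q}{\|M_k\|^2}\Big\}\|\tilde s_k\|, \tag{5}$$

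and reduces it until (3) holds. This implies (4). The *practical rule* [1, §7] takes $\Delta_k=\mu_k\|\tilde s_k\|$ and changes $\mu_k$ only if $q_k<q$, $\rho_k<1/4$ or $q_k>1.1\,q$.

**Remark 2.1.** Multiply $F$ and $y$ by $\mu^{-1/4}$, and multiply the ratio $\Delta_k/\|\tilde s_k\|$ by $\mu$. Then $\lambda_k$ and $\|M_k\|^2$ are divided by $\mu$, while $p_k$, $q_k$ and $\rho_k$ do not change.

We work with the following class of problems.

**Assumption 2.1.** There are $K>0$ and $\sigma\in(0,1)$ such that, for all $x,\tilde x\in X$, we have $\|J(x)\|\le K$ and

$$\|\nabla f(\tilde x)-\nabla f(x)-B(x)(\tilde x-x)\|\le\sigma\|\nabla f(\tilde x)-\nabla f(x)\|. \tag{6}$$

Then $\nabla f$ is Lipschitz continuous with constant $L=K^2/(1-\sigma)$. Assumption 6.1 of [1] requires (6) only locally, with $\sigma+c\|\tilde x-x\|$ in place of $\sigma$ and with $\sigma<q$. So, for $\sigma<q$, Assumption 2.1 implies it on every ball and for every $c>0$.

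### 2.2 Polynomial form of the step

We drop the index $k$ and use the standard identity $QP(M)Q^Tg=P(B)g$ for polynomials $P$ of degree less than $\ell$, cf. [12].

**Lemma 2.1.** *Let $\lambda>0$, let $\theta_1<\dots<\theta_\ell$ be the eigenvalues of $M$, and put $\chi_j=\arctan(\theta_j/\sqrt\lambda)$ and $\Pi(\theta)=\prod_j(1-\theta/\theta_j)$. Then*

$$p=-a\,g-Bv,\qquad v=Q\psi(M)Q^Tg,\qquad \psi(\theta)=\frac1{\theta^2+\lambda}-\frac a\theta, \tag{7}$$

*where*

$$a=\frac1{\sqrt\lambda}\,\mathrm{Im}\frac1{\Pi(i\sqrt\lambda)}=\frac1{\sqrt\lambda}\Big(\prod_{j=1}^\ell\sin\chi_j\Big)\sin\Big(\frac{\ell\pi}2-\sum_{j=1}^\ell\chi_j\Big). \tag{8}$$

*Proof.* Let $\hat h$, of degree less than $\ell$, interpolate $h_\lambda$ at the $\theta_j$, and put $a=\hat h(0)$. Then $p=-\hat h(B)g$. The polynomial $(\hat h(\theta)-a)/\theta$ agrees with $\psi$ at the $\theta_j$, which gives (7).

For some real $a_0,a_1$ we have $\theta-(\theta^2+\lambda)\hat h(\theta)=\Pi(\theta)(a_0+a_1\theta)$. Evaluating at $0$ and at $i\sqrt\lambda$ gives $-\lambda a=a_0=\mathrm{Re}\big(i\sqrt\lambda/\Pi(i\sqrt\lambda)\big)$. Finally, $(1-i\sqrt\lambda/\theta_j)^{-1}=\sin\chi_j\,e^{i(\pi/2-\chi_j)}$. ∎

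When $a<0$, the step contains a multiple of the *ascent* direction $g$. Our examples accumulate the effect of this term.

## 3 Choice of the Ritz values

We call *configuration of order $m\ge2$* a list of numbers

$$0<\vartheta_1<\nu_1<\vartheta_2<\dots<\vartheta_m<\nu_m .$$

We associate with it the polynomial $\Pi_*(\theta)=\prod_j(1-\theta/\vartheta_j)$, the matrix $N=\mathrm{diag}(\nu_1,\dots,\nu_m)$ and the vector $u\in\mathbb R^m$ given by

$$u_i=\Big(\frac{-L_i}{\Pi_*(\nu_i)}\Big)^{1/2},\qquad L_i=\prod_{j\ne i}\frac{\nu_j}{\nu_j-\nu_i}.$$

The signs of $L_i$ and $\Pi_*(\nu_i)$ are $(-1)^{i-1}$ and $(-1)^i$, so $u_i>0$. Let $\psi_*$, of degree less than $m$, interpolate $1/(1+\theta^2)$ at the $\vartheta_j$. We define

$$\kappa=-\mathrm{Re}\frac1{\Pi_*(i)},\qquad \Lambda=1+\|u\|+\|N^2\psi_*(N)u\| .$$

The choice of $u$ hides a zero eigenvalue from the Lanczos process until its last step. This device is due to Scott [13].

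**Lemma 3.1.** *Let $\bar N=\mathrm{diag}(0,N)$ and $\bar u=(1,u)$, and let $W$ be an orthonormal basis of $\mathcal K_m(\bar N,\bar u)$. The eigenvalues of $W^T\bar NW$ are $\vartheta_1,\dots,\vartheta_m$, and*

$$W\big((W^T\bar NW)^2+I\big)^{-1}W^T\bar u=\big(1+\kappa,\ \psi_*(N)u\big). \tag{9}$$

*Moreover $|\kappa|\le1$, and*

$$\theta^2|\psi_*(\theta)|\le1+(1+\theta)|\Pi_*(\theta)|\qquad(\theta\ge0). \tag{10}$$

*Proof.* The eigenvalues of $\bar N$ are distinct and $\bar u$ has no zero entry, so the Krylov space has dimension $m$. If $\deg P<m$, Lagrange interpolation gives $P(0)=\sum_iL_iP(\nu_i)$, that is, $\langle P(\bar N)\bar u,\Pi_*(\bar N)\bar u\rangle=0$. Thus $\Pi_*$ is the Lanczos orthogonal polynomial of degree $m$, and its zeros are the Ritz values. The left side of (9) is therefore $\psi_*(\bar N)\bar u$.

As in Lemma 2.1,

$$1-(1+\theta^2)\psi_*(\theta)=\Pi_*(\theta)(a_0+a_1\theta),\qquad a_0+ia_1=1/\Pi_*(i).$$

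Hence $\psi_*(0)=1-a_0=1+\kappa$. The two bounds follow from $|\Pi_*(i)|\ge1$. ∎

**Lemma 3.2.**

*(a) For every $m\ge2$ there is a configuration with $\kappa\ge1/11$ and $\Lambda\le9$.*

*(b) If $0<q<2\sqrt2-2$, $m\ge2$ and $m\ne5$, there is a configuration with $\kappa>0$ and $\vartheta_m^2<1-q$.*

*Proof.* (a) For $m=2$ take $(\vartheta_1,\nu_1,\vartheta_2,\nu_2)=(\frac13,\frac12,1,2)$. Then $\Pi_*(i)=-2-4i$, so $\kappa=1/10$. Also $\Pi_*(\nu_1)=-\frac14$, $\Pi_*(\nu_2)=5$, $u_1^2=\frac{16}3$ and $u_2^2=\frac1{15}$. Inequality (10) gives $\Lambda<8.6$.

For $m>2$ add $\vartheta_j=jY$ and $\nu_j=jY+Y^{-2}$ for $3\le j\le m$, and let $Y\to\infty$. The quantities $\kappa$, $u_1$, $u_2$, $\Pi_*(\nu_1)$ and $\Pi_*(\nu_2)$ tend to the values above. For $i\ge3$ we have $L_i=O(Y^{-2})$, and $|\Pi_*(\nu_i)|$ is of exact order $Y^{-1}$. Hence $u_i\to0$, while $\nu_i^2\psi_*(\nu_i)$ stays bounded by (10). Any large $Y$ will do.

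(b) Put $\Sigma=\sum_j\arctan\vartheta_j$. As in (8), $\kappa$ has the sign of $-\cos(m\pi/2-\Sigma)$. Under the constraint $\vartheta_m^2<1-q$, the sum $\Sigma$ takes every value in $(0,m\bar\chi)$, where $\bar\chi=\arctan\sqrt{1-q}>\pi/8$.

If $m\equiv2,3\pmod4$, take $\Sigma$ small. If $m\equiv0$, take $\Sigma$ slightly above $\pi/2$. If $m\equiv1$, then $m\ge9$, and we take $\Sigma$ slightly above $\pi$. Any interlacing $\nu_j$ complete the configuration. ∎

## 4 Construction of the problem

The objective will be a convex quadratic with diagonal Hessian $H$. Condition (6) then reads $\|(B(x)-H)v\|\le\sigma\|Hv\|$ for all $x$ and $v$. As is customary for worst-case examples, cf. [4], we first prescribe the iterates and the matrices $B_k$, and afterwards we interpolate them by a function $F$.

### 4.1 One stage of the iteration

A stage moves the error from an eigenvalue $2t$ of $H$ to the eigenvalue $t$, and lengthens it by a fixed factor. It takes place in $\mathbb R^2\times\mathbb R^m$, whose points we write as $x=(\xi,z)$. The component $z$ serves only to produce the desired Ritz values. Given a configuration and $\varepsilon>0$, we measure it by

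$$Z_t(x)=\max_i\frac{|z_i|}{\varepsilon t^2\|\xi\|\gamma_i},\qquad \gamma_i=|\psi_*(\nu_i)u_i|+\frac1{m\nu_i^2}.$$

In this subsection the constants in $O(\cdot)$ may depend on the configuration and on $\kappa_0,\Lambda_0$, but not on $t$, on the point or on the iteration index.

**Lemma 4.1.** *Let $\kappa_0>0$ and $\Lambda_0\ge1$. There are $\varepsilon,\sigma_1\in(0,1)$, depending only on $\kappa_0$ and $\Lambda_0$, such that the following holds for every configuration with $\kappa\ge\kappa_0$, $\Lambda\le\Lambda_0$ and every sufficiently small $t>0$.*

*Let $H=\mathrm{diag}(2t,t,N)$ and $f(x)=\frac12\langle x,Hx\rangle$. Let $x_0=((r_0,0),z)$ with $r_0>0$ and $Z_t(x_0)\le120$. Then there are positive definite matrices $B_0,\dots,B_{\bar k-1}$ such that the iteration (2), with $g_k=Hx_k$, $\ell_k=m+1$ and $\Delta_k=\|\tilde s_k\|$, has these properties.*

*(a) $\|(B_k-H)v\|\le\sigma_1\|Hv\|$ for all $v$, and $\|B_k-H\|=O(t)$.*

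*(b) No breakdown occurs, $\|M_k\|=\vartheta_m+O(t)$, and each of $\lambda_k,q_k,\rho_k$ equals $1+O(t)$.*

*(c) $x_{\bar k}=((0,r'),z')$ with $r'\ge e^{\kappa_0/10}r_0$ and $Z_{t/2}(x_{\bar k})\le120$.*

*(d) For some $c>0$ independent of $t$, we have $\|\xi_k\|\ge cr_0$ for all $k$, and $f(x_{\bar k})\le(1-c)f(x_0)$.*

*Proof.* **Step 1: a planar vector field.** Let $D=\mathrm{diag}(2,1)$. Write $\xi=re$, with $e=(\mathsf c,\mathsf s)=(\cos\phi,\sin\phi)$ and $\phi\in[0,\pi/2]$. Put $v_1=De/\|De\|$ and $v_2=v_1^\perp$. For $\omega\in(0,\frac12]$ and $\zeta\in[-\frac14,\frac14]$ define

$$A=A_0+\omega\big(I-\zeta(v_1v_2^T+v_2v_1^T)\big),\qquad A_0=\begin{pmatrix}3\mathsf s^2&-4\mathsf c\mathsf s\\-4\mathsf c\mathsf s&6\mathsf c^2\end{pmatrix}.$$

The matrix $A_0$ is positive semidefinite with trace at most $6$, and

$$A_0D+DA_0=12\,e^\perp(e^\perp)^T,\qquad A_0De=-2\mathsf c\mathsf s\,e^\perp,\qquad \alpha_0:=v_1^TA_0v_1=\frac{2\mathsf c^2\mathsf s^2}{1+3\mathsf c^2}.$$

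Consequently

$$\|A\|\le7,\qquad AD+DA\succeq\omega I,\qquad v_1^TAv_1\ge\omega,\qquad v_2^TAv_1\le-\omega\zeta. \tag{11}$$

The iterates will follow the field

$$V=-(1+\kappa)ADe+\kappa(v_1^TAv_1)De=2(1+\kappa)\mathsf c\mathsf s\,e^\perp+(\kappa\alpha_0-\omega)De+\omega(1+\kappa)\zeta(De)^\perp. \tag{12}$$

Its components along $e$ and $e^\perp$ are

$$V_r=(\kappa\alpha_0-\omega)(1+\mathsf c^2)+\omega(1+\kappa)\zeta\,\mathsf c\mathsf s,$$

$$V_\phi=(2+2\kappa-\kappa\alpha_0+\omega)\,\mathsf c\mathsf s+\omega(1+\kappa)\zeta(1+\mathsf c^2).$$

For $\zeta=\frac14$ and $\kappa_0\le\kappa\le1$ this gives

$$V_r\ge\kappa_0\mathsf c^2\mathsf s^2-2\omega,\qquad 2\mathsf c\mathsf s+\frac\omega4\le V_\phi\le4\mathsf c\mathsf s+2\omega, \tag{13}$$

and therefore

$$\int_0^{\pi/2}\frac{V_r}{V_\phi}\,d\phi\ \ge\ \int_0^{\pi/2}\Big(\frac{\kappa_0\mathsf c^2\mathsf s^2}{4\mathsf c\mathsf s+2\omega}-\frac{2\omega}{2\mathsf c\mathsf s+\omega/4}\Big)d\phi. \tag{14}$$

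By dominated convergence, the right side tends to $\kappa_0/8$ as $\omega\to0$. We fix $\omega=\omega(\kappa_0)$ so that it is at least $\kappa_0/9$, and we set

$$\varepsilon=\frac{\omega}{2(121\Lambda_0)^2},\qquad \sigma_1=1-\frac{\varepsilon\omega}{20}.$$

**Step 2: the matrix $B$.** Let $x=(\xi,z)$ satisfy $Z_t(x)\le120$, and let $g=Hx=(tD\xi,Nz)$. Then $\|g\|\ge tr$ and $\|g\|=t\|D\xi\|(1+O(t^2))$. Let $S$ be an $m\times m$ diagonal matrix of signs, and put

$$\alpha=\varepsilon t\,v_1^TAv_1,\qquad\beta=\varepsilon t\,v_2^TAv_1,\qquad\alpha'=\varepsilon t\,v_2^TAv_2 .$$

In the orthonormal basis formed by $v_1$, $v_2$ and the canonical basis of $\mathbb R^m$, define

$$\tilde B=\begin{pmatrix}\alpha&\beta&\beta(Su)^T\\ \beta&\alpha'&0\\ \beta Su&0&\alpha'I+N\end{pmatrix}.$$

Write $g/\|g\|=v_1\cos\varrho+\hat z\sin\varrho$, where $\hat z$ is a unit vector of $\mathbb R^m$ and $\varrho\in[0,\pi/2)$. Then $\hat z\sin\varrho=Nz/\|g\|$ and $\varrho=O(t)$. Let $R$ be the rotation in the plane of $v_1$ and $\hat z$ that maps $v_1$ to $g/\|g\|$. We take

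$$B=R\tilde BR^T .$$

Clearly $\|B-H\|=O(t)$. For $v\in\mathbb R^2$ we have $R^T(v,0)=\big(v,-(v_1^Tv)Nz/\|g\|\big)+O(t^2\|v\|)$. Applying $\tilde B$, and then $R=I+O(t)$, we obtain

$$B(v,0)=\varepsilon t\big(Av,(v_1^Tv)b\big)+O(t^2\|v\|),\qquad \varepsilon t\,b=\beta Su-\frac{N^2z}{\|g\|}.$$

By (11) and $Z_t(x)\le120$,

$$\|b\|\le7\|u\|+120\big(\|N^2\psi_*(N)u\|+1\big)\le120\Lambda_0 .$$

For $v'\in\mathbb R^m$ it follows that

$$(H-B)(v,v')=t\big(Dv-\varepsilon Av,\,-\varepsilon(v_1^Tv)b\big)+O\big(t\|H(v,v')\|\big).$$

By (11) and the choice of $\varepsilon$,

$$\|Dv-\varepsilon Av\|^2+\varepsilon^2\|b\|^2\|v\|^2\le\|Dv\|^2-\varepsilon\omega\|v\|^2+\varepsilon^2(121\Lambda_0)^2\|v\|^2\le\Big(1-\frac{\varepsilon\omega}8\Big)\|Dv\|^2 .$$

Thus $\|(B-H)H^{-1}\|\le1-\varepsilon\omega/16+O(t)\le\sigma_1$, which is (a). The symmetric matrix $H^{-1/2}(B-H)H^{-1/2}$ is similar to $(B-H)H^{-1}$. Hence

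$$B\succeq(1-\sigma_1)H, \tag{15}$$

and $B$ is positive definite.

**Step 3: the Lanczos step.** The step is $p=R\tilde p$, where $\tilde p$ is the step for the matrix $\tilde B$ and the gradient $\|g\|v_1\!$. Conjugation by $\mathrm{diag}(1,1,S)$ shows that $S$ acts on $\tilde p$ only by multiplying its $z$-component. So we compute $\tilde p$ for $S=I$.

If $\beta\ne0$, then $\mathcal K_{m+1}(\tilde B,v_1)=\mathrm{span}\{v_1\}\oplus\mathcal K_m(\bar N,\bar u)$, and there is no breakdown. In the basis $\mathrm{diag}(1,W)$,

$$M=\begin{pmatrix}\alpha&\beta\bar u^TW\\ \beta W^T\bar u&\alpha'I+W^T\bar NW\end{pmatrix}=\begin{pmatrix}0&0\\0&W^T\bar NW\end{pmatrix}+O(t).$$

If $\beta=0$, this matrix is block diagonal, and the same basis still gives the correct step.

The vector $\hat s=M^{1/2}e_1/\sqrt\alpha$ has norm one. Since $\alpha\ge\varepsilon\omega t$, we have $\hat s^TM^2\hat s\le\|M\|\,\|Me_1\|^2/\alpha=O(t)$. Jensen's inequality gives

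$$\frac1{\lambda+\hat s^TM^2\hat s}\le\|(M^2+\lambda I)^{-1}\hat s\|=\frac{\|w(\lambda)\|}{\|\tilde s\|}\le\frac1\lambda .$$

So the radius $\Delta=\|\tilde s\|$ yields $\lambda=1+O(t)$. As $\|w(\lambda)\|$ is strictly decreasing, $\lambda$ and $p$ depend continuously on $\zeta$. From $Me_1=(\alpha,\beta W^T\bar u)$ and (9) we get, for general $S$,

$$\tilde p=-\|g\|\big(\alpha v_1+(1+\kappa)\beta v_2,\ \beta S\psi_*(N)u\big)+O(t^2\|g\|). \tag{16}$$

In particular $\|p\|=O(t\|g\|)$ and $-\langle g,p\rangle=(\alpha+O(t^2))\|g\|^2$. Hence the ratios in (3) and (4) are $1+O(t)$. Since $\|g\|^2\ge2tf(x)$, we also have

$$f(x+p)\le(1-\varepsilon\omega t^2)f(x). \tag{17}$$

Write $x^+=x+p=(\xi^+,z^+)$. By (12), (16) and $R=I+O(t)$,

$$\xi^+=\xi+\varepsilon t^2rV+O(t^3r). \tag{18}$$

**Step 4: control of $z$.** Let $\tilde p_z$ be the $z$-component of $\tilde p$. The definition of $R$ gives the exact formula

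$$z^+=(I-\tilde\alpha N)z+\tilde p_z,\qquad \tilde\alpha=\frac{-\langle\tilde p,v_1\rangle+\tan(\varrho/2)\langle\tilde p,\hat z\rangle}{\|g\|}=\alpha+O(t^2).$$

For small $t$ we have $\tilde\alpha\ge\varepsilon\omega t/2$ and $\tilde\alpha\nu_m<1$. By (16), $|(\tilde p_z)_i|\le14\varepsilon t^2r\gamma_i$, and by (18), $\|\xi^+\|=r(1+O(t^2))$. Therefore, for every $S$,

$$Z_t(x^+)\le Z_t(x)+15. \tag{19}$$

If $S$ is chosen so that $z_i(\tilde p_z)_i\le0$ for all $i$, then

$$Z_t(x^+)\le\max\big\{(1-\varepsilon\omega\nu_1t/4)\,Z_t(x),\ 15\big\}. \tag{20}$$

**Step 5: the whole stage.** We start at $\phi=0$. We take $\zeta=\frac14$ and $S$ as in (20), for as long as this gives a point with $\xi_1^+>0$. In these steps $\beta\ne0$ by (11), and $Z_t\le120$ by (20). By (18),

$$\phi^+-\phi=\varepsilon t^2V_\phi+O(t^3),\qquad \log\frac{r^+}r=\int_\phi^{\phi^+}\frac{V_r}{V_\phi}\,d\phi+O(t^3). \tag{21}$$

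By (13), after a number of steps of exact order $t^{-2}$ we reach a point where the next such step would give $\xi_1^+\le0$. At that point $\phi=\pi/2-O(t^2)$. Moreover $Z_t\le15$ there, because (20) reaches this value in $O(1/t)$ steps.

For the last step we keep $S$ and adjust $\zeta$. For $\zeta=-\frac14$, the first component of (12) is $\omega(1+\kappa)/4+O(t^2)$, so $\xi_1^+>0$ by (18). By continuity, some $\zeta\in[-\frac14,\frac14]$ gives $\xi_1^+=0$, and we use this value. It has $\beta\ne0$, since otherwise $p=-h_\lambda(\alpha)g$ and $\xi_1^+=(1-2th_\lambda(\alpha))\xi_1>0$. This completes the proof of (b).

By (19), $Z_t(x_{\bar k})\le30$, that is, $Z_{t/2}(x_{\bar k})\le120$. The last step changes $\log r$ by $O(t^2)$. Summing (21) and using (14), we find $\log(r'/r_0)\ge\kappa_0/9-O(t)\ge\kappa_0/10$, which proves (c). Finally, (d) follows from (17), (18) and the order $t^{-2}$ of the number of steps. ∎

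### 4.2 The residual function

We now show that the matrices just constructed are Gauss–Newton matrices of a least squares problem.

**Lemma 4.2.** *Let $X$ be $\mathbb R^n$ or a separable Hilbert space, let $H$ be a bounded diagonal operator with positive entries, and let $0<\sigma_1<\sigma<1$. Let $\{x_k\}$ be a finite or countable family of distinct nonzero points with $\langle x_k,Hx_k\rangle\le1-\sigma_1$. For each $k$ let $B_k$ be self-adjoint, and suppose that:*

- *$\|(B_k-H)v\|\le\sigma_1\|Hv\|$ for all $v$;*
- *$x_k$ and the range of $B_k-H$ lie in a finite-dimensional coordinate subspace $X_k$;*
- *if the family is infinite, $\langle x_k,Hx_k\rangle\to0$ and $\|B_k-H\|\to0$.*

*Then there is a $C^1$ map $F:X\to X\times\mathbb R$ with bounded Jacobian such that, for all $x$, $v$ and $k$,*

$$\|F(x)\|^2=1+\langle x,Hx\rangle,\qquad B(x_k)=B_k,\qquad \|(B(x)-H)v\|\le\sigma\|Hv\| .$$

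*The map $F$ is $C^\infty$ on $X\setminus\{0\}$, and on all of $X$ if the family is finite. Each $J(x)$ is injective and differs from $(H^{1/2},0)$ by an operator of finite rank.*

*Proof.* We modify $F_0(x)=(H^{1/2}x,1)$ on the sets $U_k=\{x:\|H(x-x_k)\|\le\epsilon_k\}$. The points $g_k=Hx_k$ are distinct and nonzero, and they can accumulate only at $0$. So for small $\epsilon_k<\|g_k\|/2$ the $U_k$ are disjoint and locally finite in $X\setminus\{0\}$.

Fix $k$ and work first in $X_k$. For $s\in[0,1]$ let $\mathcal B_s=H+s(B_k-H)$. As in (15), $\mathcal B_s\succeq(1-\sigma_1)H$, so $\|\mathcal B_s^{-1/2}g_k\|\le1<\|F_0(x_k)\|$. The vector

$$G_s=\Big(\mathcal B_s^{-1/2}g_k,\ \big(\|F_0(x_k)\|^2-\|\mathcal B_s^{-1/2}g_k\|^2\big)^{1/2}\Big)\in X_k\times\mathbb R$$

has constant norm and positive last entry, and $G_0=F_0(x_k)$. Let $O_s$ be the reflection along $G_s+G_0$, followed by the reflection along $G_0$. Then $O_s$ is smooth in $s$, $O_0=I$ and $O_sG_s=G_0$. The matrix defined by $\mathcal J_sv=O_s(\mathcal B_s^{1/2}v,0)$ satisfies

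$$\mathcal J_s^T\mathcal J_s=\mathcal B_s,\qquad \mathcal J_s^TF_0(x_k)=g_k .$$

For $x'\in X_k$ near $x_k$ define

$$\Phi(x',s)=F_0(x_k)+\mathcal J_s(x'-x_k),\qquad \Psi(x',s)=\frac{\|F_0(x')\|}{\|\Phi(x',s)\|}\,\Phi(x',s).$$

At $x_k$, the functions $\|F_0\|^2$ and $\|\Phi(\cdot,s)\|^2$ have the same value and the same gradient $2g_k$. Hence

$$\Psi(\cdot,0)=F_0,\qquad \partial_{x'}\Psi(x_k,s)=\mathcal J_s,\qquad \partial_s\Psi(x_k,s)=0. \tag{22}$$

Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\epsilon_k/2,\infty)$ and satisfies $|r\chi'(r)|\le\epsilon_k$. This is possible because $1/r$ is not integrable at $0$. With $P$ the orthogonal projector onto $X_k$, set on $U_k$

$$F(x)=\Psi(Px,s(x))+\big(H^{1/2}(I-P)x,\,0\big),\qquad s(x)=\chi(\|H(x-x_k)\|).$$

Set $F=F_0$ outside the $U_k$. Then $\|F\|=\|F_0\|$ and $B(x_k)=B_k$.

Let $C_k$ denote constants independent of $\epsilon_k$. We have $\|Pv\|\le C_k\|Hv\|$. By (22), on $U_k$ and with $s=s(x)$,

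$$\|\partial_{x'}\Psi-\mathcal J_s\|+\|\partial_s\Psi\|\le C_k\|H(x-x_k)\| .$$

The chain rule and the bound on $\chi'$ now give

$$J(x)v=\mathcal J_sPv+\big(H^{1/2}(I-P)v,0\big)+Ev,\qquad \|Ev\|\le C_k\epsilon_k\|Hv\|,$$

where $E$ has range in $X_k\times\mathbb R$. Therefore

$$B(x)-\mathcal B_s=(\mathcal J_sP)^TE+E^T\mathcal J_sP+E^TE,$$

and $\|(B(x)-\mathcal B_s)v\|\le C_k\epsilon_k\|Hv\|$. Taking $C_k\epsilon_k\le\sigma-\sigma_1$ proves the inequality in the statement, which also shows that $J(x)$ is injective.

It remains to prove $C^1$ regularity for an infinite family. The hypotheses imply that $\mathcal B_s^{1/2}-H^{1/2}$ and $O_s-I$ tend to zero in norm as $k\to\infty$, uniformly in $s$. Choose $\epsilon_k$ so that also $C_k\epsilon_k\to0$. Then $F-F_0$ is a series of smooth terms with disjoint supports, whose values and first derivatives tend to zero uniformly. The series thus converges uniformly together with its derivative. ∎

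## 5 Theoretical analysis: loss of the regularizing properties

Take $\kappa_0=1/11$ and $\Lambda_0=9$ in Lemma 4.1, and put $\sigma_0=(1+\sigma_1)/2$. This is an absolute constant smaller than one.

**Theorem 5.1.** *Let $3\le\ell<n$, $q,\eta\in(0,1)$ and $\mu>0$. There are a $C^\infty$ map $F:\mathbb R^n\to\mathbb R^{n+1}$, a point $x_0\ne0$ and an index $\bar k$ such that, with $y=0$:*

*(i) $f$ is a strictly convex quadratic with minimizer $x^\dagger=0$, the Jacobian has full rank everywhere, and Assumption 2.1 holds with $\sigma=\sigma_0$;*

*(ii) for all $k<\bar k$, the method with $\ell_k=\ell$ and $\Delta_k=\mu\|\tilde s_k\|$ has no breakdown, satisfies (3) and the projected $q$-condition (4), and has $\frac1{2\mu}\le\lambda_k\le\frac2\mu$;*

*(iii) $\|x_{\bar k}-x^\dagger\|\ge e^{(n-\ell)/110}\,\|x_0-x^\dagger\|$.*

*Proof.* By Remark 2.1 we may take $\mu=1$. Let $m=\ell-1$ and take the configuration of Lemma 3.2(a). For small $t$ put $t_j=2^{1-j}t$ and

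$$H=\mathrm{diag}(t_0,t_1,\dots,t_{n-\ell},N)\in\mathbb R^{n\times n}.$$

Start from $x_0=r_0e_1$, with $r_0>0$ so small that $\langle x_0,Hx_0\rangle\le1-\sigma_1$.

For $j=1,\dots,n-\ell$, apply Lemma 4.1 with parameter $t_j$ to the coordinates $j$, $j+1$ and the last $m$ coordinates. On the other coordinates, where the iterates vanish, let $B_k$ coincide with $H$. By Lemma 4.1(c), the end of stage $j$ is an admissible start for stage $j+1$. Each stage multiplies $\|\xi\|$ by at least $e^{1/110}$, which gives (iii). For small $t$, Lemma 4.1(b) gives (ii).

The values $\langle x_k,Hx_k\rangle$ decrease strictly by (17), so the iterates are distinct. Lemma 4.2 with $\sigma=\sigma_0$ now provides $F$ and (i). ∎

**Remark 5.1.** Let $q>\sigma_0$. The example satisfies Assumptions 5.1–5.3 and 6.1 of [1], and the hypotheses of [1, Lemmas 6.2 and 6.3] hold at every step. For $\ell=n$ those lemmas give a decreasing error, so the growth is due entirely to the truncation of the Lanczos process.

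If also $\eta\ge1/4$, the practical rule never changes $\mu_k$ along this run, since $q\le q_k\le1<1.1\,q$. The run is then one of the practical method of [1, §7], in exact arithmetic, with the secular equation solved exactly and without the absolute bounds $\Delta_{\min},\Delta_{\max}$.

With noisy data $\|y-y^\delta\|\le\delta$, the method in [1] stops at the first index $k^*(\delta)$ such that

$$\|g_k\|\le\bar\tau\,\|J(x_k)\|\,\delta. \tag{23}$$

In Hilbert space, a single problem makes this procedure fail from arbitrarily good starting points.

**Theorem 5.2.** *Let $\ell\ge3$, $q,\eta\in(0,1)$ and $\mu>0$, and let $X$ be a separable infinite-dimensional Hilbert space. There is a $C^1$ map $F:X\to X\times\mathbb R$, with compact injective Jacobians, such that (1) with $y=0$ has the unique solution $x^\dagger=0$ and satisfies Assumption 2.1 with $\sigma=\sigma_0$. Every neighbourhood of $x^\dagger$ contains a starting point for which Theorem 5.1(ii) holds for all $k$, and*

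$$g_k\to0,\qquad \|x_k-x^\dagger\|\to\infty .$$

*Moreover, for these starting points, for the admissible data $y^\delta=y$ and for every $\bar\tau>0$, there is $c>0$ such that*

$$\|x_{k^*(\delta)}-x^\dagger\|\ge c\,\delta^{-1/(110\log2)}\qquad\text{for all }\delta>0 .$$

*Proof.* Take $\mu=1$ and proceed as in Theorem 5.1, now with all the eigenvalues $t_j$, $j\ge0$. The operator $H$ is compact. For each $i\ge1$ construct an infinite run that starts at $r_ie_i$ and goes through the stages $i,i+1,\dots$. We require $0<r_i<1/i$ and $t_{i-1}r_i^2\le1-\sigma_1$.

A run can be multiplied by a positive number without changing its matrices $B_k$. So, by excluding countably many values of $r_i$, we make it disjoint from the earlier runs.

Each stage $j$ contains only finitely many points of all the runs together. Hence $\|B_k-H\|\to0$ over the whole family, by Lemma 4.1(a). The quantity $\langle x,Hx\rangle$ tends to zero along each run by Lemma 4.1(d), and it is at most $t_{i-1}r_i^2$ on the $i$-th run. So it also tends to zero over the whole family. Lemma 4.2 now gives a single $F$ for all the runs.

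Fix a run. During stage $j$, Lemma 4.1(c) and (d) give

$$\|x_k\|\ge\|\xi_k\|\ge c_1e^{j/110},\qquad \|g_k\|\ge t_j\|\xi_k\|\ge c_22^{-j},$$

with positive constants $c_1,c_2$. Thus $\|x_k\|\to\infty$. Since $g_k\to0$ and $\|J(x_k)\|^2\ge(1-\sigma_0)\|H\|$, the index $k^*(\delta)$ is finite. By (23) it belongs to a stage $j$ with $c_22^{-j}\le\bar\tau K\delta$, and the last claim follows. ∎

The Jacobian in Theorem 5.2 is not claimed to be Lipschitz continuous. This is not among the assumptions of [1].

## 6 Theoretical analysis: the stable Krylov dimensions

We first show that negative values of the coefficient (8) are the only obstruction to stability when $\lambda_k$ is bounded away from zero. Let $a_k$ be this coefficient at iteration $k$, and let $a_k^-=\max\{-a_k,0\}$. If the Krylov space is invariant under $B_k$, then (7) also holds with $a=0$, and in that case we set $a_k=0$.

**Lemma 6.1.** *Let Assumption 2.1 hold. Suppose that every step satisfies (3) and $\lambda_k\ge\underline\lambda>0$. Then*

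$$\|d_k\|^2\le C\exp\Big(2L\sum_{j<k}a_j^-\Big)\|d_0\|^2,$$

*where $C$ depends only on $\sigma$, $K$, $\eta$ and $\underline\lambda$.*

*Proof.* For $G=\nabla f(x+v)-\nabla f(x)$, condition (6) gives

$$\langle B(x)v,G\rangle\ge(1-\sigma)\|G\|^2,\qquad\|B(x)v\|\le2\|G\|. \tag{24}$$

We begin by proving that $f$ is convex. Fix $x$ and $\epsilon>0$. Since $f\ge0$, the function

$$\Theta(v)=f(x+v)-f(x)-\langle\nabla f(x),v\rangle+\tfrac\epsilon2\|v\|^2$$

is bounded below. By Ekeland's principle [6], it has a minimizing sequence along which $\nabla\Theta(v)=G+\epsilon v\to0$. By (24),

$$(1-\sigma)\|G\|^2\le\langle B(x)v,G+\epsilon v\rangle\le2\|G\|\,\|\nabla\Theta(v)\| .$$

So $G\to0$, then $v\to0$, and $\inf\Theta=0$. Letting $\epsilon\to0$ gives convexity. In particular $0\le\langle g_k,d_k\rangle\le L\|d_k\|^2$.

Now drop the index $k$ and put $\mathcal P=-\langle g,p\rangle=\langle Q^Tg,h_\lambda(M)Q^Tg\rangle$. On $[0,K^2]$ we have $h_\lambda\le1/(2\sqrt\lambda)$, $\theta h_\lambda\le1$ and $\theta^2/\lambda^2\le Ch_\lambda$. Together with (3), this yields

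$$\|p\|^2\le C\mathcal P,\qquad \lambda^{-2}\|MQ^Tg\|^2\le C\mathcal P,\qquad f(x)-f(x+p)\ge\tfrac\eta2\mathcal P. \tag{25}$$

We claim that the vector $v$ in (7) satisfies $-\langle v,Bd\rangle\le C\mathcal P$. If $\ell=1$ and the Krylov space is not invariant, then $v=0$. In all other cases put $b=1/\lambda-a/\theta_1$ and $c_0=K^2/(K^4+\underline\lambda)^{1/2}<1$. Either $a=0$, or $\ell\ge2$ and (8) gives

$$\frac{|a|}{\theta_1}\le\frac{\sin\chi_j}\lambda\le\min\Big\{\frac{c_0}\lambda,\frac{\theta_j}{\lambda^{3/2}}\Big\}\qquad(j\ge2).$$

Hence $b\ge(1-c_0)/\lambda$ and, for every $j\ge1$,

$$|\psi(\theta_j)-b|\le\frac{\theta_j^2}{\lambda(\theta_j^2+\lambda)}+|a|\Big(\frac1{\theta_1}-\frac1{\theta_j}\Big)\le\frac{2\theta_j}{\lambda^{3/2}}.$$

Thus $\|v-bg\|\le2\lambda^{-3/2}\|MQ^Tg\|$. Using (24) for the points $x$ and $x^\dagger$, and then (25), we get

$$-\langle v,Bd\rangle\le-b(1-\sigma)\|g\|^2+\frac{4\|g\|\,\|MQ^Tg\|}{\lambda^{3/2}}\le\frac{4\|MQ^Tg\|^2}{(1-c_0)(1-\sigma)\lambda^2}\le C\mathcal P .$$

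This proves the claim. By (7) and (25) it follows that

$$\|d_{k+1}\|^2\le(1+2La_k^-)\|d_k\|^2+C\big(f(x_k)-f(x_{k+1})\big).$$

The differences are nonnegative, and their sum is at most $f(x_0)-f(x^\dagger)\le\frac L2\|d_0\|^2$. Iterating the inequality completes the proof. ∎

For the safeguarded rule, (5) and the inequality $\|\tilde s_k\|/(\|M_k\|^2+\lambda_k)\le\Delta_k$ give

$$\lambda_k\ge\frac q{1-q}\|M_k\|^2,\qquad \lambda_k\ge\frac q{C_{\max}},\qquad \sin^2\chi_j\le1-q. \tag{26}$$

We can now classify the constant dimensions. The range of $q$ below contains $0.8$.

**Theorem 6.1.** *Let $\frac34\le q<2\sqrt2-2$, and fix $\eta$, $C_{\min}$ and $C_{\max}$. Consider all runs of the method with the safeguarded rule, exact data and $\ell_k=\ell$ for all $k$. The following statements are equivalent.*

*(i) $\ell\in\{1,2,6\}$.*

*(ii) For every $\sigma<1$ and $K>0$ there is $C$, independent of $n$, such that $\|d_k\|\le C\|d_0\|$ for all $k$, on all problems in $\mathbb R^n$ that satisfy Assumption 2.1.*

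*(iii) On all linear problems of full rank, $\|d_{k+1}\|\le\|d_k\|$ for all $k$.*

*Moreover, if $\ell\notin\{1,2,6\}$, there are $\sigma<1$, $K>0$ and $\Gamma>1$ with the following property. For every $n>\ell$, some run on a problem in $\mathbb R^n$ that satisfies Assumption 2.1 reaches $\|d_k\|\ge\Gamma^{n-\ell}\|d_0\|>0$.*

*Proof.* Suppose that (i) holds. The last factor in (8) is $\cos\chi_1$ for $\ell=1$, and $\sin\sum_j\chi_j$ for $\ell=2$ and $\ell=6$. By (26) and $q\ge\frac34$, each $\chi_j$ is at most $\pi/6$. Hence $a_k\ge0$ for all $k$, and (ii) follows from Lemma 6.1.

For a linear problem we have $g=Bd$. With $\hat g=Q^Tg$, formulas (2) and (7) give

$$\|d+p\|^2-\|d\|^2=-\big\langle\hat g,(M^2+2\lambda I)(M^2+\lambda I)^{-2}\hat g\big\rangle-2a\,\mathcal E, \tag{27}$$

where

$$\mathcal E=\langle g,B^{-1}g\rangle-\langle\hat g,M^{-1}\hat g\rangle=\min_{v\in\mathcal K_\ell(B,g)}\|B^{1/2}(d-v)\|^2\ge0 .$$

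So (iii) holds too.

Suppose now that $\ell\notin\{1,2,6\}$, and take the configuration of Lemma 3.2(b) with $m=\ell-1$. Repeat the proof of Theorem 5.1 with $\kappa_0=\kappa$ and $\Lambda_0=\Lambda$. This gives the growth $\Gamma^{n-\ell}$ with $\Gamma=e^{\kappa/10}$. The cone constant is independent of $n$, and so is the bound $\|J\|^2\le2\|H\|=2\nu_m$.

For small $t$, Lemma 4.1(b) gives $\|M_k\|^2<1-q$. After the scaling of Remark 2.1 with $\mu=C_{\max}$, the radii therefore satisfy (5), and every step is accepted. This proves the last assertion and disproves (ii).

To disprove (iii), let $M$ be an unreduced symmetric tridiagonal matrix with eigenvalues $\theta_1,\vartheta_1,\dots,\vartheta_m$, and let $\lambda=1$. By (8), $a=-\kappa\theta_1+O(\theta_1^2)$, so we can fix a small $\theta_1>0$ with $a<0$. For $\epsilon>0$ put

$$B=\begin{pmatrix}M&e_\ell\\ e_\ell^T&e_\ell^TM^{-1}e_\ell+\epsilon\end{pmatrix},\qquad F(x)=B^{1/2}x,\qquad y=0,\qquad x_0=B^{-1}e_1 .$$

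Then $g_0=e_1$, the projected matrix is $M$, and $\mathcal E=(e_\ell^TM^{-1}e_1)^2/\epsilon$. The numerator is nonzero because $M$ is unreduced. So (27) is positive for small $\epsilon$.

The radius that gives $\lambda=1$ is $\|w_0(1)\|\le\|\tilde s_0\|\le(1-q)\|\tilde s_0\|/\|M\|^2$. A scaling as in Remark 2.1 places it in the interval (5). ∎

Lemma 6.1 also applies to the increasing dimensions proposed in [1, §7].

**Corollary 6.1.** *Let Assumption 2.1 hold with any $\sigma<1$, and let $q\in(0,1)$. With exact data, the safeguarded rule and $\ell_k=\min\{n,3+\lceil k/2\rceil\}$, we have $\|d_k\|\le C\|d_0\|$ for all $k$, with $C$ independent of $n$.*

*Proof.* If $\ell_k=n$, then $a_k=0$. Otherwise (8) and (26) give $|a_k|\le(C_{\max}/q)^{1/2}(1-q)^{\ell_k/2}$. So $\sum_k|a_k|$ is bounded independently of $n$, and Lemma 6.1 applies. ∎

## 7 Conclusions

We have shown that the regularizing effect of the $q$-condition does not survive the Lanczos projection over the whole range $\sigma<q<1$. For cone constants close to one, the projected $q$-condition permits an error amplification exponential in $n-\ell$ for every $3\le\ell<n$, and divergence in Hilbert space. With the safeguarded radius, exact data and $q=0.8$, the constant dimensions that are stable for every $\sigma<1$ are exactly $1$, $2$ and $6$, and the increasing dimensions proposed in [1] are stable as well. We have not determined the smallest cone constant for which divergence is possible.
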